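# The Price of a Hinge in Linear Proximal Regression: Exact Dimension Thresholds for Generic Identification

Claude

*Autonomous unpublished manuscript*

## Abstract

A hinge is an observed variable that is a collider on one path between the two sides of a proximal model and a mediator on another. Nuisance Proximal Variables (NPV) recover the treatment effect despite a hinge, under sufficient span and rank conditions. We give necessary and sufficient conditions. We consider linear structural models in which a confounder of known dimension affects every observed block, and each proxy has at least as many coordinates as the confounder. For each of the nine acyclic ways to attach a hinge to the proximal graph, and for all such dimensions, we determine whether second moments identify the direct effect at almost every parameter value. The answers are explicit inequalities between dimensions. They improve on NPV in all nine graphs, including three in which the NPV conditions fail almost everywhere. When the inequalities fail, almost every parameter value is compatible with infinitely many effects, except in listed boundary cases. There the number is generically at most two, and it is two on a set of positive measure.

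**Keywords:** Proximal causal inference, Hinges, Linear structural models, Generic identification, Latent confounding

## 1. Introduction

Proximal methods correct for an unobserved confounder $U$ by combining a proxy $Z$ attached to the treatment $X$ with a proxy $W$ attached to the outcome $Y$ (Kuroki and Pearl, 2014; Miao et al., 2018). They need certain paths between the two sides to be closed. Drazkowski (2026) observed that a single measured variable $H$, a *hinge*, can make this impossible: conditioning on $H$ closes one path and opens another. The NPV method proposed there uses $Z$ as an instrument and $(W,H)$ as nuisance regressors. Its main theorem identifies the effect under a span condition and a rank condition. When these fail, is the effect lost, or is only the method at fault?

We answer this question for generic linear models. Write $r,p,q,h,d$ for the dimensions of $U,Z,W,H,X$. Generically, NPV needs $p\ge r+h+d$, and it does not apply when the hinge is a parent of $Z$. The true requirement can be far smaller. In several graphs $p\ge 2r$ suffices, however large the treatment and the hinge are.

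General graphical criteria for linear latent variable models give sufficient conditions, one graph at a time (Barber et al., 2022; Sturma and Drton, 2025). Our conditions are also necessary, and they are given in closed form in the dimensions. Appendix A reviews the literature.

**Examples.** The three applications in Drazkowski (2026) behave differently. Take a scalar confounder.

(a) *Triage*, $Z,W\to H\to X,Y$. If $q>h$, two treatment-side proxies are necessary and sufficient. NPV needs $1+h+d$.

(b) *Education*, $Z,Y\to H\to W$. Two treatment-side proxies suffice, even with scalar $W$. A single one leaves at most two candidate effects.

(c) *Manufacturing*, $X,W\to H\to Z$. NPV does not apply, yet the effect is identified exactly when $d+q\ge3$.

**Contributions.** All results concern second moments, assume $p,q\ge r$, and allow a null set of exceptional parameters.

1. **The reach of NPV.** We find the dimensions that the NPV outcome bridge requires, and show that the assumptions of its treatment bridge generically fail. (Section 3)
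2. **Exact thresholds.** We characterize identification for every hinge graph. The lower bounds apply to every method when the noise is Gaussian. (Section 4)
3. **Two-valued effects.** We list all dimensions at which the ambiguity is finite, and give an explicit example. (Sections 4 and 5)

## 2. Proximal Variables Regression with a Hinge

All proofs of numbered results are in Appendix B.

**Setup.** The outcome is scalar and all dimensions are positive. Each observed block $A\in\{Z,W,H,X,Y\}$ satisfies

$$A=\sum_{B\in \mathrm{pa}(A)}\alpha_{AB}B+\alpha_{AU}U+\varepsilon_A, \tag{1}$$

where $\mathrm{pa}(A)$ is its set of observed parents. The confounder and the five noise blocks are centered and mutually independent, with arbitrary positive definite covariance matrices. Covariates that enter every equation linearly are removed by taking residuals. The target is the direct effect $\beta=\alpha_{YX}^\top$.

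**Definition 1 (Hinge graph).** *Call $\{Z,W\}$, $\{X,W\}$ and $\{Z,Y\}$ the cross pairs. A hinge graph is an acyclic graph on the observed blocks with the following edges and no others:*

- *the edge $X\to Y$;*
- *edges at $H$ that make it a collider for some cross pair and a mediator for some cross pair;*
- *each of $Z\to X$ and $W\to Y$, unless it would close a cycle.*

The parents of $H$ must contain a cross pair, and $Y\to H\to X$ is excluded by acyclicity. Listing the remaining choices gives nine graphs.

| | $G_1$ | $G_2$ | $G_3$ | $G_4$ | $G_5$ | $G_6$ | $G_7$ | $G_8$ | $G_9$ |
|---|---|---|---|---|---|---|---|---|---|
| Parents of $H$ | $Z,W$ | $Z,W$ | $Z,W$ | $Z,W,X$ | $Z,Y$ | $Z,X,Y$ | $X,W$ | $X,W,Y$ | $X,W$ |
| Children of $H$ | $X,Y$ | $Y$ | $X$ | $Y$ | $W$ | $W$ | $Z$ | $Z$ | $Z,Y$ |

The edge $W\to Y$ is absent from $G_5,G_6$, and $Z\to X$ is absent from $G_7,G_8,G_9$.

**Assumption 2 (Informative proxies).** *The dimension $r$ is known, and $p,q\ge r$.*

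These inequalities are the generic form of the two informativeness assumptions of Drazkowski (2026).

The parameter $\theta$ collects the coefficients in (1) and the covariances of $U$ and the noises. Let $\Sigma$ be the covariance of the observed blocks. A *rival* of $\theta$ is any parameter value, for the same graph and dimensions, with the same $\Sigma$. Rivals need not be generic, and $\theta$ is its own rival.

**Definition 3 (Identification regimes).** *Count the values that $\beta$ takes over the rivals of $\theta$. The effect is*

- identified *if there is one value for almost every $\theta$;*
- two-valued *if there are at most two for almost every $\theta$, and exactly two on a set of positive measure;*
- unidentified *if there are infinitely many for almost every $\theta$.*

## 3. The Reach of Nuisance Proximal Variables

The outcome bridge theorem of Drazkowski (2026, Theorem 13) assumes that the columns of $\operatorname{cov}(Z,X)$ are linearly independent modulo those of $\operatorname{cov}(Z,(W,H))$.

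The treatment bridge theorem (Theorem 19 there) uses $V=X-(\alpha_{XZ}+\Psi)Z$, where $\Psi\alpha_{ZU}=\alpha_{XU}$. It assumes that the columns of $\operatorname{cov}(W,Z)$ are independent modulo those of $\operatorname{cov}(W,H)$. It also assumes that the columns of $\operatorname{cov}(V,X)$ are independent modulo those of $\operatorname{cov}(V,(W,H))$.

**Proposition 4 (Generic reach of NPV).** *Under Assumption 2, the following hold for almost every $\theta$.*

1. *The outcome bridge rank condition fails in $G_7,G_8,G_9$. In $G_1,\dots,G_6$ it fails unless $p\ge r+h+d$.*
2. *In every hinge graph, at least one of the two treatment bridge rank conditions fails.*

## 4. Exact Identification Thresholds

**Intuition.** The NPV equations leave three kinds of information unused. Consider the triage graph.

First, the residual of the treatment bridge is built from $\varepsilon_X$ and $\varepsilon_Z$, and that of the outcome bridge from $\varepsilon_Y$ and $\varepsilon_W$. They are uncorrelated. When $W$ is large enough to determine the first residual, it provides $d$ further instruments for the second.

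Second, the biases in the coefficients of $H$ in the treatment and outcome regressions both pass through $U$. If $d\ge r$, knowing the first bias confines the second to $r$ dimensions, however large $h$ is.

Third, when the first bias is only partly known, the two biases can still be tied by a quadratic equation. Such equations produce the two-valued cases.

With $x_+=\max(x,0)$, put

$$\tau=\begin{cases}2r&\text{if }\min(d,h)\ge r,\\ r+h&\text{otherwise,}\end{cases}\qquad
\delta=\begin{cases}(q-2r)_+&\text{if }d\ge r,\\0&\text{otherwise,}\end{cases}\qquad \kappa=d+q-2r .$$

### 4.1. Both proxies cause the hinge

**Theorem 5 (Thresholds for $G_1,\dots,G_4$).** *Under Assumption 2, $\beta$ is identified if and only if the following condition holds.*

| Graph | Condition |
|---|---|
| $G_1$, $q\ge r+h$ | $p\ge\tau$ |
| $G_1$, $q<r+h$ | $p\ge r+h+\min(d,r)-\delta$ |
| $G_2$ | $p\ge\tau$ |
| $G_3$ | $q\ge r+h$ or $p\ge r+\min(d,r)-\delta$ |
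| $G_4$ | $p\ge r+h$ |

*It is two-valued in $G_1$ and $G_3$ when $d\ge r$, $2r\le q<r+h$, and $p$ is one less than the stated bound. In all remaining cases it is unidentified.*

**Estimation.** The proof is constructive. As an illustration, take $G_1$ with $q\ge r+h$, $\min(d,h)\ge r$ and $p\ge2r$. Regress each block on its predecessors in the order $W,Z,H,X,Y$. Let $B_{AA'}$ be the coefficient of $A'$ in the regression of $A$, and $S_A$ the residual covariance. For almost every $\theta$, the following steps recover $\beta$ from $\Sigma$.

1. Factor $S_Z^{-1}B_{ZW}=E^\top F$, where $E$ and $F$ have $r$ rows.
2. Solve $B_{XW}=LF-\tilde L B_{HW}$ for $(L,\tilde L)$, and then $LG=\tilde L$ for $G$.
3. Solve for $a,y\in\mathbb R^r$ in
$$B_{YZ}^\top=(E^\top-B_{XZ}^\top S_X^{-1}L)\,a+(E^\top GS_H-B_{HZ}^\top)G^\top y .$$
4. Return $\beta=B_{YX}^\top-S_X^{-1}La$.

### 4.2. The hinge causes a proxy

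**Theorem 6 (Thresholds for $G_5,\dots,G_9$).** *Under Assumption 2, $\beta$ is identified if and only if the following condition holds.*

| Graph | Condition |
|---|---|
| $G_5$ | $p\ge\tau$ |
| $G_6$ | $p\ge r+h$ |
| $G_7$, $d<r$ | $q\ge r+h$ |
| $G_7$, $d\ge r$ | $\kappa\ge\min(r,h/2)$ |
| $G_8$ | $q\ge r+h$ or $\kappa\ge h$ |
| $G_9$ | $d\ge r$ and $\kappa\ge h$ |

*It is two-valued in $G_5$ when $\min(d,h)\ge r$ and $p=2r-1$, and in $G_7$ when $d\ge r$ and $\min(r-\kappa,\,h-2\kappa)=1$. In all remaining cases it is unidentified.*

### 4.3. Remarks

**When is the NPV bound optimal?** The bound $p\ge r+h+d$ is the true threshold only in $G_1$, and only when $q<r+h$, $d\le r$ and $\delta=0$. In every other case of $G_1,\dots,G_6$, fewer proxies suffice. No span assumption is needed.

**Which measurements help?** In $G_2,G_4,G_5,G_6$, enlarging $W$ beyond $r$ coordinates does not affect identification. In $G_7,G_8,G_9$ the same is true of $Z$, while extra treatment coordinates can help. In $G_9$ with $d<r$, no number of proxies is enough.

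**Scope.** The positive results need only second moments. With Gaussian confounder and noises, rivals have the same observed law, so the negative results then bind every method. The theorems say nothing about null sets of parameters, such as submodels with further known zero coefficients. The NPV theorems hold pointwise and can apply there.

## 5. Examples

**Number of proxies.** Let $r=1$, $d=5$ and $h=10$, so that NPV needs $p\ge16$. In the triage graph the threshold is $p=12$ for $q=1$, $p=8$ for $q=6$, and $p=2$ for $q\ge11$. In the education graph it is $p=2$. In the manufacturing graph $p=q=1$ suffices.

**A two-valued effect.** Take $G_7$ with all blocks scalar. Let $X=U+\varepsilon_X$ and $W=U+\varepsilon_W$, where $U,\varepsilon_X,\varepsilon_W$ have unit variance. Complete the model in two ways.

| | Model A | Model B |
|---|---|---|
| $Y$ | $U+\varepsilon_Y$ | $X+W-2U+\varepsilon_Y$ |
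| $H$ | $2(X+W)+U+\varepsilon_H$ | $\frac52(X+W)-\frac12U+\varepsilon_H$ |
| $Z$ | $H+U+\varepsilon_Z$ | $\frac65H-\frac25U+\varepsilon_Z$ |
| Variances of $\varepsilon_Y,\varepsilon_H,\varepsilon_Z$ | $2,\ 1,\ 1$ | $1,\ \frac54,\ \frac65$ |

In both models $(X,W,Y,H,Z-H)$ has covariance

$$\begin{pmatrix}2&1&1&7&1\\1&2&1&7&1\\1&1&3&5&1\\7&7&5&34&5\\1&1&1&5&2\end{pmatrix},$$

but $\beta=0$ in A and $\beta=1$ in B.

## 6. Discussion

In generic linear models with informative proxies, the cost of a hinge is determined by its position and five dimensions. It can therefore be assessed before data are collected. We have not treated reversed proxy edges ($X\to Z$ or $Y\to W$), hinge graphs in which $Z$ is split into parents and children of $H$, or finite-sample behavior. Non-Gaussian noise carries information beyond $\Sigma$ and may lower the thresholds.

## Appendix A. Related work

**Hinges and proximal identification.** The closest work is Drazkowski (2026), to which the notion of a hinge, the structural model and the three applications are due. NPV adapts the nuisance instrumental variables of Thams et al. (2024). The proximal ID algorithm (Shpitser et al., 2023) gives sufficient conditions in general graphs under nonparametric bridge and completeness assumptions.

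**Linear models with latent variables.** Stanghellini and Wermuth (2005) and Leung et al. (2016) study identification of the whole parameter with one scalar latent variable. We allow any latent dimension and ask only for $\beta$, which can be identified when other parameters are not. Barber et al. (2022), Ankan et al. (2023) and Sturma and Drton (2025) give sufficient graphical criteria. Hollering et al. (2026) search symbolically for identifying formulas of bounded degree in a given graph. Failure of these procedures does not prove non-identification. Finite ambiguities are known to occur in linear models (Foygel et al., 2012).

**Borrowed techniques.** Using the residual of an identified equation as an instrument is the idea behind half-treks and auxiliary variables (Foygel et al., 2012; Chen et al., 2016). Representing a confounder as a low-rank correction to a precision matrix is standard (Chandrasekaran et al., 2012). Lemma 7 is an elementary real version of cutting a variety with generic linear spaces (Harris, 1992). Lemma 9 solves a Gram matrix completion problem of the kind studied by Singer and Cucuringu (2010).

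## Appendix B. Proofs

### B.1. Notation and preliminaries

Only second moments matter, so we treat all variables as Gaussian. A parameter value is equivalent to a positive definite covariance of $U$ and the observed blocks with one property: when a block is regressed on $U$ and its predecessors in a topological order, its non-parents get zero coefficients.

Successive regressions in any other order give smooth coordinates with smooth inverse, so they preserve null sets. Invertible linear changes within a block do not affect Definition 3. The sets of parameters in that definition are semialgebraic, hence measurable. Primes refer to a rival, and "a.e." means almost everywhere. We use two facts.

**(F1)** If a matrix is rational in the parameters, its rank at any one point is a lower bound for its rank a.e.

**(F2)** *Symmetric interpolation.* Let $P$ be symmetric $r\times r$, and let $PA=C$ with $A$ of maximal rank. If $(A',C')$ is near $(A,C)$ and $A'^\top C'$ is symmetric, then $P'A'=C'$ for some symmetric $P'$ near $P$.

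To prove (F2), first let $A$ have full column rank. With $R=C'-PA'$ and $K=(A'^\top A')^{-1}A'^\top$, take
$$P'=P+RK+K^\top R^\top-K^\top A'^\top RK .$$
Otherwise apply this to $r$ independent columns $A_1'$, with images $C_1'$. Any other column $a$, with prescribed image $c$, satisfies $A_1'^\top P'a=C_1'^\top a=A_1'^\top c$. Hence $P'a=c$.

Call a polynomial $f$ on a vector space *curved* if $f=f_1+f_2$, where $f_1$ is a nonzero linear form and $f_2$ is a quadratic form that does not vanish identically on $\ker f_1$.

**Lemma 7 (Generic slicing).** *Let a vector $\omega$ and a matrix $M$ with $c$ rows depend continuously on $\theta$. Suppose that $M$ has maximal rank a.e., and that preimages of null sets under $\theta\mapsto(\omega,\ker M)$ are null. For $\omega$ in an open set of full measure, called regular, let a subspace $\mathcal A$ of dimension $D$, a linear map $\ell$, and a polynomial $f$ on $\mathcal A$ depend continuously on $\omega$. Put $\mathcal L=\mathcal A\cap\ker M$ and consider two conditions.*

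*(i) For a.e. $\theta$, each rival determines a vector $v\in\mathcal L$ with $f(v)=0$. Its effect $\beta'$ is a function of $v$, continuous at $0$, and $\beta'=\beta$ if and only if $\ell v=0$.*

*(ii) For regular $\omega$, every sufficiently small such $v$ comes from a rival, with a bound that is locally uniform in $\theta$. Moreover $\ell$ is nonzero on $\mathcal A$.*

*If (i) holds and $c\ge D$, the effect is identified. If (i) and (ii) hold, then:*

1. *The effect is unidentified if $f=0$ and $c<D$, or if $f$ is curved and $c<D-1$.*
2. *It is two-valued if $f$ is curved, $c=D-1$, and there is a* tangent point*: a $\theta_0$ with regular $\omega$ at which $\mathcal L$ is a line on which $f_1=0$ and $f_2\ne0$.*

*If the entries of $M$ are unconstrained coordinates separate from $\omega$, the hypotheses on $M$ and the existence of a tangent point are automatic.*

**Proof.** Fix a regular $\omega$. For almost every kernel, $\dim\mathcal L=(D-c)_+$. This gives the first claim.

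Let $c<D$. For almost every kernel, $\ell$ is nonzero on $\mathcal L$, and in the curved case so are $f_1$ and $f_2$. If also $D-c\ge2$, then $f_2$ is nonzero on $\mathcal L\cap\ker f_1$. Indeed, each condition is Zariski open among kernels with $\dim\mathcal L=D-c$, and each can be met because $\mathcal L$ can be any subspace of $\mathcal A$ of that dimension. By Fubini's theorem the conditions hold for a.e. $\theta$.

If $f=0$, small $v\in\mathcal L$ with $\ell v\neq0$ give values $\beta'\ne\beta$ converging to $\beta$.

If $f$ is curved and $f_2(v)\ne0$, the zeros of $f$ on the line through $v$ are $0$ and

$$-\frac{f_1(v)}{f_2(v)}\,v. \tag{2}$$

When $D-c\ge2$, choose $v_0\in\mathcal L$ with $f_1(v_0)=0\ne f_2(v_0)$. Let $v\to v_0$ within $\mathcal L$, keeping $f_1(v)\ne0$ and $\ell v\ne0$. The zeros (2) tend to $0$ and give infinitely many values of $\beta'$.

When $D-c=1$, there are at most two zeros. Near a tangent point the line $\mathcal L$ varies continuously, so (2) is small. For a.e. nearby $\theta$ it is nonzero, lies outside $\ker\ell$, and comes from a rival by (ii). Finally, an unconstrained $M$ can cut out any line in $\mathcal A$. ∎

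Below, regular $\omega$ are those that satisfy the finitely many rank and nonvanishing conditions stated to hold a.e. Rivals are built by solving linear systems of constant rank and taking positive definite square roots. These constructions are locally continuous in $(\theta,v)$ and return $\theta$ at $v=0$. This gives positive definiteness of the rival's covariances and the uniformity in (ii).

### B.2. Proofs for Section 3

**Proof of Proposition 4.** *Part 1.* In $G_7,G_8,G_9$, the covariance of $Z$ with any other observed block $A$ is $[\alpha_{ZU},\alpha_{ZH}]\operatorname{cov}((U,H),A)$. The matrix $\operatorname{cov}((U,H),(W,H))$ has full row rank when all observed edges vanish and $\alpha_{WU}$ has rank $r$. By (F1) it does so a.e. The columns of $\operatorname{cov}(Z,X)$ then lie in the span of those of $\operatorname{cov}(Z,(W,H))$.

In the other graphs, keep only $\alpha_{ZU},\alpha_{WU},\alpha_{HZ}$ nonzero. Then
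$$\operatorname{cov}(Z,(W,H))=[\alpha_{ZU}\operatorname{var}(U)\alpha_{WU}^\top,\ \operatorname{var}(Z)\alpha_{HZ}^\top]$$
can have rank $\min(p,r+h)$. By (F1), $d$ further independent columns require $p\ge r+h+d$ a.e.

*Part 2.* In $G_1,\dots,G_4$ the matrix $\operatorname{cov}(W,Z)$ has rank at most $r$. In the other graphs $\operatorname{cov}(W,Z\mid H)$ does. The first rank condition therefore forces $p=r$, so that $\Psi=\alpha_{XU}\alpha_{ZU}^{-1}$ a.e. Since $\operatorname{cov}(V,X)$ is square, the second forces $\operatorname{cov}(V,H)=0$.

This rational function is not identically zero. It equals $-\Psi\operatorname{var}(\varepsilon_Z)\alpha_{HZ}^\top$ when $Z\to H$ is the only nonzero observed edge, and $\operatorname{var}(\varepsilon_X)\alpha_{HX}^\top$ when $X\to H$ is. Every hinge graph has one of these edges. ∎

### B.3. Proofs for Section 4.1

**Proof of Theorem 5.** Steps 1–5 treat $G_1,G_2,G_3$. We use the regressions $B_{AA'},S_A$ of Section 4.1, and rescale so that $S_H=I$ and $S_X=I$.

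*Step 1: description of the rivals.* Write the regression of $U$ on $(Z,W)$ as $P_0EZ+FW$, with residual covariance $P_0$. The $(Z,W)$ block of the precision matrix of $(W,Z,U)$ must vanish, which says
$$S_Z^{-1}B_{ZW}=E^\top F .$$
This matrix has rank $r$ a.e. After a linear change of its confounder, every rival therefore has the same $E$ and $F$.

The regression of $U$ on $(Z,W,H)$ has the form
$$(P_0E-GB_{HZ})Z+(F-GB_{HW})W+GH,$$
with residual covariance $P=P_0-GG^\top$. Let $L=\alpha_{XU}$ and $y=\alpha_{YU}^\top$. Including $X$ as a regressor adds $PL^\top$ times the residual of $X$. Define
$$j=(e,g,b),\qquad g=G^\top y,\quad e=Py+Gg,\quad b=LPy .$$

An observed regression coefficient is the structural coefficient plus the loading on $U$ times the corresponding coefficient in the regression of $U$. Hence $\beta=B_{YX}^\top-b$, and the remaining missing edges say

$$B_{XW}=LF-LGB_{HW}, \tag{3}$$

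$$B_{YZ}^\top=Mj,\qquad M=[E^\top,\,-B_{HZ}^\top,\,-B_{XZ}^\top], \tag{4}$$

$$B_{XH}=LG\ \text{ in }G_2,\qquad B_{YH}^\top=g-B_{XH}^\top b\ \text{ in }G_3. \tag{5}$$

The rivals are thus the solutions $(G',P',L',y')$ of (3)–(5) for which $P'$ and the implied noise covariances of $X$ and $Y$ are positive definite.

These equations determine their left sides, and $E,F,S_Z$ determine $B_{ZW}$. The other regression quantities, together with $E,F,G,P,L,y$, are free coordinates. The positivity conditions do not involve $M$. We apply Lemma 7 with $c=p$, with $\omega$ the free coordinates other than $M$, with $v=j'-j=(\dot e,\dot g,\dot b)$, and with $\ell v=\dot b$.

*Step 2: the treatment equation.* In $G_1$ and $G_3$, let the rows of $[\Xi_1,\Xi_2]$ be a basis of the solutions of $\xi_1F=\xi_2B_{HW}$. Their number is $n=(r+h-q)_+$ a.e. In $G_2$ put $n=0$. The restrictions on the treatment equation say that, for some $d\times n$ matrix $\Delta$,

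$$L'=L+\Delta\Xi_1,\qquad L'G'=LG+\Delta\Xi_2. \tag{6}$$

Put $\nu'=\Xi_1e'-\Xi_2g'$, and let $\nu$ be its true value. Since $b'=L'(e'-G'g')$,

$$b'=Le'-LGg'+\Delta\nu'. \tag{7}$$

Suppose $n>0$. Then $\Xi_2$ has full row rank, because $F$ does. Also $\Xi_1\ne0$, because the row spaces of $F$ and $B_{HW}$ have dimensions summing to more than $q$. As $e=Py+Gg$ and $P$ is free, $\nu\ne0$ a.e.

In Steps 3 and 4 we ignore the second equation of (5).

*Step 3: the case $d<r$.* If $n=0$, let $\mathcal A=\{\dot b=L\dot e-LG\dot g\}$, of dimension $r+h$. If $n>0$, let $\mathcal A$ be the whole space, of dimension $r+h+d$. Take $f=0$. Condition (i) follows from (7).

For (ii), let $v\in\mathcal L$ be small. Choose a small $\Delta$ satisfying (7), and put $L'=L+\Delta\Xi_1$ and $y'=y$. The $d+1\le r$ rows of $L$ and $y^\top$ are independent a.e. So some $G'$ near $G$ satisfies (6) and $G'^\top y=g'$. By (F2), some $P'$ near $P$ satisfies $P'y=e'-G'g'$.

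*Step 4: the case $d\ge r$.* Now $B_{XW}$ has rank $r$ a.e., so $L'$ and $L$ have the same column space. By (6), $\Delta=L\Lambda$ for an $r\times n$ matrix $\Lambda$, and $I+\Lambda\Xi_1$ is invertible. Put $u=(I+\Lambda\Xi_1)^{-\top}y'$, and define $z$ by $b'=L(e'-Gg'+z)$. Then (6) and (7) give

$$g'=G^\top u+\Xi_2^\top w,\qquad w=\Lambda^\top u,\qquad z=\Lambda\nu'. \tag{8}$$

Conversely, let $j'$ be near $j$ and satisfy (4). A solution of (8) with $(u,\Lambda)$ near $(y,0)$ defines $L',G',y'$, and (F2) supplies $P'$ with $P'y'=e'-G'g'$. This is a rival.

If $n=0$, we take $f=0$ and
$$\mathcal A=\{\dot g\in\operatorname{col}G^\top,\ \dot b=L\dot e-LG\dot g\},\qquad D=r+\min(r,h).$$

If $n>0$, we take
$$\mathcal A=\{\dot g\in\operatorname{col}[G^\top,\Xi_2^\top],\ \dot b\in\operatorname{col}L\},\qquad D=2r+\min(h,r+n).$$
The last two equations of (8) imply

$$u^\top z=w^\top\nu'. \tag{9}$$

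Conversely, if (9) holds, with $w,z$ small and $(u,\nu')$ near $(y,\nu)$, those two equations have the small solution
$$\Lambda=\frac{uw^\top}{|u|^2}+\frac{z\nu'^\top}{|\nu'|^2}-(u^\top z)\frac{u\nu'^\top}{|u|^2|\nu'|^2}.$$
There are two subcases.

*(a) $q<2r$, that is, $r+n>h$.* The matrix $[G^\top,\Xi_2^\top]$ is onto a.e. It has a null vector $(u_0,w_0)$ with $w_0\ne0$, because $G^\top$ is injective or surjective.

We claim that $w_0^\top\nu\ne0$ a.e. If $w_0^\top\Xi_1\ne0$, vary $P$. Otherwise $w_0^\top\nu=u_0^\top GG^\top y$, which is nonzero for a.e. $y$ since $G^\top u_0=-\Xi_2^\top w_0\ne0$.

Given $j'$ near $j$, solve the first equation of (8) with $(u,w)$ near $(y,0)$. Adding a small multiple of $(u_0,w_0)$ then achieves (9). So (ii) holds with $f=0$ and $D=2r+h$.

*(b) $q\ge2r$.* Now $(u,w)$ is a linear function of $g'$, and $D=4r+h-q$. We take $f=u^\top z-w^\top\nu'$. In the linear coordinates $(\dot e,\dot u,w,z)$ on $\mathcal A$, where $\dot u=u-y$,
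$$f_1=y^\top z-w^\top\nu,\qquad f_2=\dot u^\top z-w^\top(\Xi_1\dot e-\Xi_2\dot g).$$
Choose $w$ with $\Xi_1^\top w\ne0$, then $z$ with $f_1=0$, and then $\dot e$ with $f_2\ne0$ and $\dot b\ne0$. Call the resulting vector $v_0$. It shows that $f$ is curved.

In every case $\ell$ is nonzero on $\mathcal A$. Lemma 7 now gives all claims for $G_1$ and $G_2$.

*Step 5: the graph $G_3$.* By (5), we replace $\mathcal A$ by $\mathcal A^*=\mathcal A\cap\{\dot g=B_{XH}^\top\dot b\}$. The matrix $B_{XH}$ is a free coordinate on which $\mathcal A$ and $f$ do not depend.

If $n=0$, then $\dim\mathcal A^*=r$ at $B_{XH}=0$. So $\dim\mathcal A^*\le r\le p$ a.e., and the effect is identified.

If $n>0$ and we are in Step 3 or Step 4(a), then $\dot g$ is unrestricted in $\mathcal A$. Hence $\dim\mathcal A^*=r+\min(d,r)$, $f=0$, and $\ell$ is nonzero on $\mathcal A^*$.

In Step 4(b), $\operatorname{col}[G^\top,\Xi_2^\top]$ has codimension $q-2r$. So $\dim\mathcal A^*=r+(3r-q)_+$ a.e. For $q\ge3r$ the effect is identified. For $q<3r$, choose $B_{XH}$ such that $v_0\in\mathcal A^*$ and the induced map
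$$\operatorname{col}L\longrightarrow\mathbb R^h/\operatorname{col}[G^\top,\Xi_2^\top]$$
is onto. This is possible because $q-2r\le r-1$. The form $f_1$ is nonzero on the vectors $(\dot e,0,0)\in\mathcal A^*$. So at this $B_{XH}$ the restriction of $f$ is curved and $\ell$ is nonzero. These conditions are Zariski open and hence hold a.e. Lemma 7 applies with $D=4r-q$.

*Step 6: the graph $G_4$.* Repeat Step 1 with $(Z,X)$ in the role of $Z$, so that $E=[E_Z,E_X]$, and with no block between $H$ and $Y$. The only restriction left, and the target, are
$$B_{YZ}^\top=E_Z^\top e-B_{HZ}^\top g,\qquad \beta=B_{YX}^\top-E_X^\top e+B_{HX}^\top g .$$
Every $(e',g')$ near $(e,g)$ is attained: keep $y$, choose $G'$ with $G'^\top y=g'$, and use (F2). Lemma 7 applies with $M=[E_Z^\top,-B_{HZ}^\top]$, $\ell=[E_X^\top,-B_{HX}^\top]$, $f=0$ and $D=r+h$. ∎

### B.4. Proofs for Section 4.2

In $G_5,\dots,G_9$, one proxy $V$ has no children and has $H$ as its only observed parent. Let $O$ collect the other four observed blocks.

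**Lemma 8 (Removing the downstream proxy).** *For a.e. $\theta$, every rival satisfies, after a linear change of its confounder,*

$$\operatorname{cov}(U',O)=\operatorname{cov}(U-AH,O) \tag{10}$$

*for some $r\times h$ matrix $A$. Conversely, let $A$ be small and $\operatorname{var}(U')$ be near $\operatorname{var}(U)$. If the covariance of $(U',O)$ given by (10) obeys the graph restricted to $O$, it extends to a rival.*

**Proof.** We have $\operatorname{cov}(V,O\mid H)=\alpha_{VU}\operatorname{cov}(U,O\mid H)$. This has rank $r$ when the observed edges vanish and both proxy loadings have rank $r$, and hence a.e. So we can arrange $\alpha'_{VU}=\alpha_{VU}$. Comparing the two expressions for $\operatorname{cov}(V,O)$ and applying a left inverse of $\alpha_{VU}$ gives (10).

For the converse, put $\alpha'_{VU}=\alpha_{VU}$ and $\alpha'_{VH}=\alpha_{VH}+\alpha_{VU}A$. This preserves $\operatorname{cov}(V,O)$. A small change of $\operatorname{var}(\varepsilon_V)$ restores $\operatorname{var}(V)$. ∎

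**Proof of Theorem 6 for $G_5$ and $G_6$.** Let $O_1=(Z,X,Y)$ have precision matrix $\Theta$. Let $B$ be the coefficient matrix of $H$ on $O_1$, and rescale $H$ to have residual covariance $I$. Write the regression of $U$ on $O$ as $KO_1+GH$, with residual covariance $P$. By Lemma 8, rivals keep $K$ and change only $(G,P)$. Put
$$T=\begin{bmatrix}K\\B\end{bmatrix}=[T_Z,T_X,t],\qquad J=[I,G]^\top(P+GG^\top)^{-1}[I,G].$$
Split $t=(t_1,t_2)$ and $j=Jt=(e,g)$ into parts of sizes $r$ and $h$. Then

$$g=G^\top e,\qquad (P+GG^\top)e=t_1+Gt_2. \tag{11}$$

The precision matrix of $O_1$ given $U$ is $\Theta+T^\top JT$. The missing edge $Z\to Y$ and the target therefore give
$$\Theta_{ZY}=-T_Z^\top j,\qquad \beta=-\frac{\Theta_{XY}+T_X^\top j}{\Theta_{YY}+t^\top j}.$$

Parametrize $\Theta$ by its $(X,Y)$ block, its off-diagonal block and the Schur complement. The first equation determines $\Theta_{ZY}$ and leaves $M=T_Z^\top$ unconstrained. We use Lemma 7 with $c=p$, $v=j'-j$ and $\ell=T_X^\top+\beta t^\top$. Since $\beta$ varies freely with $\Theta_{XY}$, the map $\ell$ is a.e. nonzero on the vectors $(\dot e,0)$. By (11) we may use $e$ in place of $t_1$ as a coordinate.

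In $G_6$ there is no other restriction. Given $(e',g')$ near $(e,g)$, choose $G'$ and then, by (F2), $P'$ to satisfy (11). So $f=0$ and $D=r+h$.

In $G_5$ the edge $X\to H$ is also missing. With $\Lambda=P^{-1}G$, the corresponding zero of the precision matrix reads $B_X=\Lambda^\top K_X$, where the subscript selects the columns of $X$. This determines $B_X$ and leaves $K_X$ free. Writing $a'=P'e'$, this restriction and (11) become
$$\Lambda'^\top K_X=\Lambda^\top K_X,\quad \Lambda'^\top a'=g',\quad P'e'=a',\quad P'\Lambda'(t_2-g')=a'-t_1 .$$
Put $a=Pe$ and $\sigma=\Lambda(t_2-g)$. The matrix $[e,\sigma]$ has maximal rank a.e. Given the second equation, symmetry of $P'$ forces

$$e'^\top(a'-t_1)=g'^\top(t_2-g'). \tag{12}$$

By (F2), near the true values (12) is also sufficient for $P'$ to exist.

If $d<r$, choose $a'$ near $a$ satisfying (12). Then choose $\Lambda'$, using that $[K_X,a]$ has full column rank a.e. If $h<r$, keep $\Lambda'=\Lambda$ and choose $a'$ satisfying both $\Lambda^\top a'=g'$ and (12), using that $[\Lambda,e]$ has full column rank a.e. In both cases $f=0$ and $D=r+h$.

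If $\min(d,h)\ge r$, then a.e. $\Lambda'=\Lambda$ and $\Lambda^\top$ is injective. So $\mathcal A=\{(\dot e,\Lambda^\top\dot a)\}$ has dimension $2r$, and $f$ is the difference of the two sides of (12). In the coordinates $\eta=\dot e+\Lambda\Lambda^\top\dot a$ and $\dot a$,
$$f_1=\eta^\top P\sigma+\dot a^\top(I+\Lambda\Lambda^\top P)(e-\sigma),\qquad f_2=\eta^\top\dot a .$$
Both terms of $f_1$ are nonzero a.e. The form $f_2$ is irreducible for $r\ge2$ and has the factors $\eta$ and $\dot a$ for $r=1$. So $f_1$ does not divide $f_2$, and $f$ is curved. Lemma 7 gives the claims. ∎

The last three graphs lead to a completion problem. Let $N=r+h$, $\Gamma=[I_r,0]$ and $J=\Gamma^\top\Gamma$. For $T=[T_X,T_W]\in\mathbb R^{N\times(d+q)}$, let $\mathcal X$ and $\mathcal W$ be the column spaces of the two blocks, and put $\mathcal S=\mathcal X\cap\mathcal W$. Let $\mathcal J$ be the set of positive semidefinite $J'$ of rank $r$ with
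$$T_X^\top J'T_W=T_X^\top JT_W .$$
A *shear* is a map $(x_1,x_2)\mapsto(x_1,x_2+Rx_1)$ of $\mathbb R^r\times\mathbb R^h$.

**Lemma 9 (Completion).** *Let $q\ge r$. For $t\in\mathbb R^N$ and $J'\in\mathcal J$ put $v=(J'-J)t$. The following hold for $(T,t)$ in a shear-invariant open set of full measure.*

*(a) If $d\ge r$ and $\kappa\ge h$, then $\mathcal J=\{J\}$.*

*(b) If $d<r$, then $v\in\mathcal A=\mathcal S^\perp$. Here we put $f=0$.*

*(c) If $d\ge r$ and $\kappa<h$, then $v$ is a zero of a curved polynomial $f$ on a subspace $\mathcal A$ of dimension $h+\min(r-\kappa,h-2\kappa)\ge2$. The map $T_X^\top$ is nonzero on $\mathcal A$. Some $v_0\in\ker f_1$ has $f_2(v_0)\ne0$, $t^\top v_0\ne0$, and a nonzero component in $\mathbb R^h$.*

*In (b) and (c), every small zero $v\in\mathcal A$ of $f$ is attained by some $J'\in\mathcal J$ near $J$.*

**Proof.** The genericity conditions below are shear invariant, because shears preserve $\Gamma$. Generically $s=\dim\mathcal S=(\min(d,N)+\min(q,N)-N)_+$. If $s>0$, then $\mathcal X+\mathcal W=\mathbb R^N$. Hence $J'-J$ annihilates $\mathcal S$, and $v\perp\mathcal S$.

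*(a)* Here $s\ge r$. Choose a matrix $\Psi$ with $r$ columns in $\mathcal S$ such that $\Gamma\Psi$ is invertible. Since $J'$ has rank $r$, it equals $J'\Psi(\Psi^\top J'\Psi)^{-1}\Psi^\top J'$. As $J'\Psi=J\Psi$, this is $J$.

*(b)* Write a small $v\perp\mathcal S$ as $v_1+v_2$, with small $v_1\perp\mathcal X$ and $v_2\perp\mathcal W$. Choose $\xi\perp\mathcal X$ with $\xi^\top t=1$. The symmetric matrix
$$S_1=v_1\xi^\top+\xi v_1^\top-(t^\top v_1)\xi\xi^\top$$
annihilates $\mathcal X$ and maps $t$ to $v_1$. Define $S_2$ in the same way from $\mathcal W$, or put $S_2=0$ if $q\ge N$. Let $\tilde J=J+S_1+S_2$.

Since $d+1\le r$, there is a matrix $\Psi$ with $r$ columns whose span contains $\mathcal X$ and $t$, and with $\Gamma\Psi$ invertible. Then $J'=\tilde J\Psi(\Psi^\top\tilde J\Psi)^{-1}\Psi^\top\tilde J$ is near $J$ and agrees with $\tilde J$ on $\mathcal X$ and $t$. So $J'\in\mathcal J$ and $(J'-J)t=v$.

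*(c)* Here $d,q<N$ and $s=(\kappa+r-h)_+<r$. Generically $\Gamma$ maps both $\mathcal X$ and $\mathcal W$ onto $\mathbb R^r$ and is injective on $\mathcal S$. Let $\mathcal A$ consist of the vectors $v$ for which there are $\dot u,\dot w\perp\Gamma\mathcal S$ with
$$x^\top v=(\Gamma x)^\top\dot u\ \ (x\in\mathcal X),\qquad x^\top v=(\Gamma x)^\top\dot w\ \ (x\in\mathcal W).$$
Every such pair $(\dot u,\dot w)$ occurs. So $T_X^\top$ is nonzero on $\mathcal A$, and
$$\dim\mathcal A=2(r-s)+(N-d-q)_+=h+\min(r-\kappa,h-2\kappa).$$
Put $y=\Gamma t$, $u=y+\dot u$, $w=y+\dot w$, and
$$f(v)=u^\top w-|y|^2-t^\top v .$$

Let $J'=\Gamma'^\top\Gamma'\in\mathcal J$, where $\Gamma'$ has $r$ rows. The matrix $T_X^\top JT_W$ has rank $r$. Comparing its two factorizations gives $\Gamma'=C\Gamma$ on $\mathcal X$ and $\Gamma'=C^{-\top}\Gamma$ on $\mathcal W$, for some invertible $C$. Thus $v\in\mathcal A$, with $u=C^\top\Gamma't$ and $w=C^{-1}\Gamma't$. Then $u^\top w=t^\top J't$, so $f(v)=0$.

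For the converse, let $v\in\mathcal A$ be a small zero of $f$. We find a symmetric $Q$ near $I$ that fixes $\Gamma\mathcal S$, and define $\Gamma'$ on $\mathcal X+\mathcal W$ as above with $C=Q^{1/2}$.

*Suppose $d+q<N$.* Then $s=0$ and $t\notin\mathcal X+\mathcal W$. Choose $Q$ with $Qw=u$ by (F2), and put $\Gamma't=Cw$. On the remaining vectors $x$ of a basis, choose $\Gamma'x$ near $\Gamma x$ with $(\Gamma'x)^\top Cw=x^\top(Jt+v)$. Then $x^\top J't=x^\top(Jt+v)$ for every basis vector; for $x=t$ this is the equation $f(v)=0$.

In this case $t^\top v$ is a coordinate on $\mathcal A$ independent of $(\dot u,\dot w)$, so $f_1\ne0$. For $v_0$ take $\dot u=y$, $\dot w=2y$ and $t^\top v_0=3|y|^2$.

*Suppose $d+q\ge N$.* Write $t$ as the sum of a vector in $\mathcal X$ and one in $\mathcal W$, with images $y_1,y_2$ under $\Gamma$. The matrix $J'$ attains $v$ if
$$Qy_1=u-y_2,\qquad Q(w-y_1)=y_2 .$$
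Generically, a basis of $\Gamma\mathcal S$ together with $y_1,y_2$ has maximal rank. The symmetry conditions of (F2) are $\dot u,\dot w\perp\Gamma\mathcal S$ and $(w-y_1)^\top(u-y_2)=y_1^\top y_2$. The last is $f(v)=0$, because $t^\top v=y_1^\top\dot u+y_2^\top\dot w$. So $Q$ exists.

Let $\bar y_1,\bar y_2$ be the projections of $y_1,y_2$ on $(\Gamma\mathcal S)^\perp$. They take arbitrary values as $t$ varies, and $f_1=\bar y_2^\top\dot u+\bar y_1^\top\dot w$. For $v_0$ take $(\dot u,\dot w)=(\bar y_1,-\bar y_2)$. Generically $f_2(v_0)=-\bar y_1^\top\bar y_2$ and $t^\top v_0=|\bar y_1|^2-|\bar y_2|^2$ are nonzero.

In both cases $v_0$ has $\dot u\ne\dot w$. A vector with zero component in $\mathbb R^h$ has $\dot u=\dot w$, which proves the last claim. ∎

**Proof of Theorem 6 for $G_7,G_8,G_9$.** Let $O_0=(X,W)$, and rescale $U$ so that $\operatorname{var}(U\mid O_0)=I$. Let $T$ be the coefficient matrix of $(U,H)$ on $O_0$. It is a free coordinate: for its $U$ rows argue as in Step 1 of Theorem 5, and for its $H$ rows use $\alpha_{HX},\alpha_{HW}$. Put
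$$S=\operatorname{var}(H\mid O_0),\qquad G=\operatorname{cov}(U,H\mid O_0)S^{-1},\qquad y=\alpha_{YU}^\top .$$

By Lemma 8, a rival is described by $A$ and $P_0'=\operatorname{var}(U'\mid O_0)$, or equivalently by
$$J'=[I,-A]^\top P_0'^{-1}[I,-A].$$
Every positive semidefinite matrix of rank $r$ near $J$ has this form. The precision matrix of $O_0$ given $U'$ is $\operatorname{var}(O_0)^{-1}+T^\top J'T$. So the missing edge between $X$ and $W$ says exactly that $J'\in\mathcal J$. In $G_8$ and $G_9$ there is no other restriction on $O$. Lemma 9(a) shows that the effect is identified in all three graphs when $d\ge r$ and $\kappa\ge h$.

*The graph $G_8$.* Let $t=\operatorname{cov}((U,H),Y\mid O_0)=(y,t_H)$. The part $t_H$ is free through $\alpha_{HY}$. Regressing $Y$ on $(O_0,U')$ gives

$$\beta'-\beta=-T_X^\top v,\qquad v=(J'-J)t. \tag{13}$$

If $q\ge N$, then $T_W$ is onto a.e., so $T_X^\top(J'-J)=0$ and the effect is identified. If $d<r$ and $q<N$, then $\dim\mathcal S<d$, so $T_X^\top$ is nonzero on $\mathcal S^\perp$. In this case and in case (c) of Lemma 9, Lemma 7 with $c=0$ shows that the effect is unidentified.

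*The graph $G_7$.* Equation (13) and the argument for $q\ge N$ are unchanged. The missing edge between $Y$ and $H$ adds the restriction $t_H=S[G^\top,I]J't$. Thus $t_H=SG^\top y$, and rivals satisfy $Mv=0$ with $M=[G^\top,I]$.

The coordinates $(G,S,y)$ range over the open set where $S\succ0$ and $GSG^\top\prec I$. Where $G^\top y\ne0$, the map $(G,S,y)\mapsto(G,t)$ is a submersion. So Lemma 7 applies with $\omega=(T,t)$ and $c=h$. If $d<r$ and $q<N$, then $f=0$ and $D=N-\dim\mathcal S>h$. In case (c), $f$ is curved and $D-c=\min(r-\kappa,h-2\kappa)$. This gives all claims once we exhibit a tangent point for $D=h+1$.

Take a regular $(T,t)$ and the vector $v_0=(x,\mu)$ of Lemma 9(c), scaled so that $t^\top v_0=|y|^2/2$. A shear of $(T,t)$ sends $v_0$ to $(x-R^\top\mu,\mu)$ and preserves $t^\top v_0$, $f_1(v_0)$ and $f_2(v_0)$. Since $\mu\ne0$, we may assume $x=y$. Then $-\mu^\top t_H=|y|^2/2>0$, so some $S\succ0$ has $-S\mu=t_H$. With $G=-y\mu^\top/|y|^2$,
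$$t_H=SG^\top y,\qquad Mv_0=0,\qquad GSG^\top=\frac{yy^\top}{2|y|^2}\prec I .$$
Now perturb $G$ while keeping $G^\top y$ fixed. Then $\ker M$ ranges over an open set of $r$-dimensional spaces containing $v_0$. Since $(r-1)+(D-1)=N-1$, a generic one meets $\mathcal A$ only in the line through $v_0$. This is a tangent point.

*The graph $G_9$.* Suppose $d<r$ or $\kappa<h$. By shear invariance there is an auxiliary vector $t=(t_1,0)$ such that Lemma 9 applies for a.e. $T$. There are arbitrarily small zeros $v\in\mathcal A$ of $f$ with $t^\top v\ne0$. In case (b) this holds because $t\notin\mathcal S$, and in case (c) it follows from (2) applied near $v_0$. Hence $\mathcal J$ contains a sequence $J'\to J$ whose members all have $P_0'\ne I$.

Given $(O_0,H)$, the residual covariances of $U$ and $U'$ are
$$P=I-GSG^\top,\qquad P'=P_0'-(G-A)S(G-A)^\top .$$
By (10), the regressions of $U$ and $U'$ on $(O_0,H)$ have the same coefficient $[I,-G]T_X$ on $X$. Their residuals have the same covariance $Py$ with $Y$. Therefore
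$$\beta'-\beta=T_X^\top[I,-G]^\top(I-P'^{-1}P)\,y .$$

Fix $T$ and one member of the sequence. The right side is a rational function of the free coordinates $(G,S,y)$. At $S=0$ it equals $T_X^\top[I,-G]^\top(I-P_0'^{-1})y$. This is not identically zero, because for a.e. $T$ the first column of $[I,-G]T_X$ takes every value as $G$ varies.

So for a.e. $(G,S,y)$, all members of the sequence give $\beta'\ne\beta$. By Lemma 8 all but finitely many extend to rivals, and their effects converge to $\beta$. The effect is unidentified. ∎
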